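\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\begin{document}

\title[Epistemic fair division: a short proof]{Epistemic fair division from the hereditary EF1 property: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that indivisible goods are to be divided among $n$ agents with nonnegative additive valuations, and that every bundle must be independent in a given independence structure. Anholcer, Bartkowiak, Bosek, and Grytczuk proved that an \emph{epistemic} EF1 allocation exists, provided that some feasible allocation exists and the structure belongs to a hereditary class in which feasible instances with a common additive valuation always have EF1 partitions.

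We give a short, self-contained proof of this theorem in its full generality. It consists of an extremal choice of an allocation followed by one exchange of bundles along a cycle. It needs neither Hall's theorem nor the lemmas that transfer epistemic fairness from smaller instances to larger ones.
\end{abstract}

\maketitle

\section{Introduction}

When goods cannot be cut, some envy may be unavoidable, and one usually asks for \emph{envy-freeness up to one good} (EF1). Without constraints, this can always be achieved for monotone valuations \cite{Lipton}. The question is much harder when only certain bundles are allowed, for instance the independent sets of a matroid; see the survey \cite{Suksompong}.

One way forward is offered by the \emph{epistemic} notions of fairness of Aziz et al.\ \cite{Aziz}. Here an agent is content if the goods that she did not receive could be divided among the others in a way that is fair to her. In the unconstrained setting, the epistemic version of envy-freeness up to any good (EFX) was established by Caragiannis et al.\ \cite{Caragiannis} for additive valuations, and by Akrami and Rathi \cite{AkramiRathi} for monotone ones. Anholcer, Bartkowiak, Bosek, and Grytczuk \cite{ABBG} adapted the latter argument to constrained division. They showed that in a hereditary class of independence structures, EF1 for common additive valuations implies epistemic EF1 for distinct ones (Theorem~\ref{Theorem Main} below).

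The proofs in \cite{AkramiRathi,ABBG} follow the \emph{lone divider} method of Steinhaus and Kuhn \cite{Kuhn}, and they have two components. First, Hall's theorem, applied to a minimal deficient set, gives a nonempty matching of agents to bundles in which no unmatched agent accepts a matched bundle. Second, the smaller instance formed by the unmatched agents is solved recursively, and a further induction shows that its solution stays fair as the removed bundles are put back one at a time. In \cite{ABBG} these components are Lemma~3 with Corollary~2, and Lemmas~1 and~2 with Corollary~1, respectively.

Our contribution is a proof that dispenses with all five auxiliary statements. We keep all $n$ bundles in play, so epistemic fairness is never considered in a smaller instance, and we minimize the number of agents that can be reached from unhappy agents in a natural digraph. It then suffices to find one arc that closes a cycle.

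The ingredients have precedents. Letting one agent cut, while setting aside bundles that the remaining agents reject, is the lone divider idea, and our condition \eqref{Equation Outside} is its usual invariant. Reachability from unhappy agents is the counterpart of the alternating paths by which Aigner-Horev and Segal-Halevi \cite{AignerHorev} construct envy-free matchings. Exchanging bundles along a cycle is familiar from Lipton et al.\ \cite{Lipton}, and here it plays the role of an augmenting path. Finally, Feldman and Nissan \cite[Lemma~3.2]{FeldmanNissan}, in a Hall-based proof for a different fairness notion, also test acceptance in the original instance and use the current partition as the witness.

\section{The setting and the result}

Let $E$ be a finite set of \emph{goods} and let $A=\{1,\ldots,n\}$ be the set of \emph{agents}. Agent $i$ has a nonnegative \emph{additive} valuation $v_i$, so that a \emph{bundle} $X\subseteq E$ is worth $v_i(X)=\sum_{g\in X}v_i(g)$ to her. For such a valuation $v$, put $v^-(\emptyset)=0$ and
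\[
v^-(X)=v(X)-\max_{g\in X}v(g)\qquad\text{for }X\neq\emptyset.
\]
Thus $v^-(X)\leqslant v(X)$ for every $X$. All partitions are ordered and may have empty parts. A partition $(X_1,\ldots,X_q)$ is \emph{EF1 for $v$} if $v(X_i)\geqslant v^-(X_j)$ for all $i$ and $j$.

An \emph{independence structure} $M=(E,\mathcal I)$ is given by a family $\mathcal I$ of subsets of $E$, called \emph{independent}, that contains all subsets of each of its members. We write $\chi(M)$ for the smallest number of independent sets that partition $E$. The \emph{restriction} $M|_S$ has ground set $S\subseteq E$, and its independent sets are the members of $\mathcal I$ contained in $S$. A class $\mathcal M$ of independence structures is \emph{hereditary} if it is closed under restrictions. It has the \emph{EF1 property} if, for every $M\in\mathcal M$, every $q\geqslant\chi(M)$, and every nonnegative additive valuation $v$, the ground set of $M$ has a partition into $q$ independent sets that is EF1 for $v$.

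A \emph{feasible allocation} is a partition $(X_1,\ldots,X_n)$ of $E$ into independent sets, where agent $i$ owns $X_i$. It is \emph{epistemic EF1} if each agent $i$ has a feasible allocation $(Y_1,\ldots,Y_n)$ with $Y_i=X_i$ and $v_i(X_i)\geqslant v_i^-(Y_j)$ for all $j\neq i$.

\begin{theorem}[{\cite[Theorem~1]{ABBG}}]\label{Theorem Main}
Suppose that $M=(E,\mathcal I)$ belongs to a hereditary class $\mathcal M$ with the EF1 property and that $\chi(M)\leqslant n$. Then, for any nonnegative additive valuations $v_1,\ldots,v_n$, some feasible allocation is epistemic EF1.
\end{theorem}

\section{Proof of Theorem \ref{Theorem Main}}

Say that agent $i$ \emph{accepts} a bundle $X$ if $X$ is one of the bundles of some feasible allocation $(Y_1,\ldots,Y_n)$ with
\[
v_i(X)\geqslant\max_{j\in A}v_i^-(Y_j).
\]
Notice that this is a property of $i$ and $X$ alone.

Given a feasible allocation $(X_1,\ldots,X_n)$, draw an arc $i\to j$ whenever agent $i$ accepts $X_j$. Call an agent \emph{unhappy} if she does not accept her own bundle. Since the bundles of a witness can be reordered, the allocation is epistemic EF1 when nobody is unhappy. Call an agent \emph{exposed} if she can be reached from an unhappy agent by a directed path, possibly of length zero.

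\begin{proof}[Proof of Theorem \ref{Theorem Main}]
Feasible allocations exist because $\chi(M)\leqslant n$. Choose one whose set $R$ of exposed agents is as small as possible. If $R=\emptyset$, then nobody is unhappy and we are done. So suppose that $p\in R$. By the definition of $R$,
\begin{equation}\label{Equation Outside}
\text{each bundle held outside $R$ is accepted by its owner and by no agent in $R$.}
\end{equation}
Call a feasible allocation a \emph{redistribution} if all agents outside $R$ keep these bundles. Every redistribution satisfies \eqref{Equation Outside}, so its exposed agents lie in $R$. By minimality, its set of exposed agents is exactly $R$.

Let $S$ be the set of goods held by the agents in $R$. Then $M|_S\in\mathcal M$ and $\chi(M|_S)\leqslant|R|$, so the EF1 property gives a redistribution $(X_1,\ldots,X_n)$ with
\begin{equation}\label{Equation Inside}
v_p(X_i)\geqslant v_p^-(X_j)\qquad\text{for all }i,j\in R.
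\end{equation}
Among all such redistributions, take one with the fewest unhappy agents. As $p$ is exposed, there is a path $u\to\cdots\to p$ starting at an unhappy agent $u$. All its vertices are exposed, so they lie in $R$.

We claim that $p\to u$. Choose $t\in A$ maximizing $v_p^-(X_t)$. The current allocation witnesses that $p$ accepts every $X_j$ with $v_p(X_j)\geqslant v_p^-(X_t)$. In particular, she accepts $X_t$, so $t\in R$ by \eqref{Equation Outside}. Now \eqref{Equation Inside} gives $v_p(X_u)\geqslant v_p^-(X_t)$, and the claim follows.

Since $u$ is unhappy, the claim shows that $u\neq p$, and $u\to\cdots\to p\to u$ is a cycle. Let each agent on it take the bundle of her successor. This only permutes bundles within $R$, so the result is again a redistribution satisfying \eqref{Equation Inside}. Everyone on the cycle, including $u$, now accepts her own bundle, and all other agents have kept theirs. The number of unhappy agents has therefore decreased, a contradiction.
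\end{proof}

\noindent\textbf{Algorithmic reading of the proof.}
Start from any feasible allocation, and repeat the following round while its set $R$ of exposed agents is nonempty.
\begin{enumerate}
\item Pick $p\in R$ and divide the goods held by $R$ among the agents of $R$, using a partition into independent sets that is EF1 for $v_p$.
\item While $p$ is exposed, take a path from an unhappy agent $u$ to $p$, and exchange bundles along the cycle closed by the arc $p\to u$.
\end{enumerate}
Conditions \eqref{Equation Outside} and \eqref{Equation Inside} hold throughout the second step, so the arc $p\to u$ is always present. Every exchange reduces the number of unhappy agents, and at the end of the round all exposed agents lie in $R\setminus\{p\}$. Hence there are at most $n$ rounds, each with at most $n$ exchanges. Like the procedure in \cite{ABBG}, this one needs subroutines for finding EF1 partitions and for testing acceptance.

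\medskip
\noindent\textbf{EXAMPLE (a uniform matroid).}
Take three agents and nine goods $a_k,b_k,c_k$, for $k=1,2,3$, and let a set be independent if it has at most three elements. Agent $1$ values every good at $1$, so she accepts every triple. Agents $2$ and $3$ value each $a_k$ at $1$ and the other goods at $0$, so they accept exactly the triples containing some $a_k$. Start with
\[
X_1=\{a_1,a_2,a_3\},\qquad X_2=\{b_1,b_2,b_3\},\qquad X_3=\{c_1,c_2,c_3\}.
\]
Agents $2$ and $3$ are unhappy and both point to agent $1$, so everyone is exposed. Take $p=1$. The partition is already EF1 for $v_1$, and after the exchange along $2\to1\to2$ only agents $2$ and $3$ are exposed. In the next round, agent $p=2$ divides their goods into $\{a_1,a_2,c_1\}$ and $\{a_3,c_2,c_3\}$, and nobody is unhappy.

\section{Final remarks}

The proof uses very little about valuations. Suppose that each agent $i$ instead has a strict partial order $\prec_i$ on bundles, and that she accepts a bundle when it is $\prec_i$-maximal among the bundles of some feasible allocation. Assume that a feasible allocation exists. Assume also that, for all $i$ and $k$, every union of $k$ disjoint independent sets can be partitioned into $k$ independent sets, no two of which are related by $\prec_i$. Then there is a feasible allocation in which every agent accepts her own bundle. Indeed, replace \eqref{Equation Inside} by the condition that no two bundles held in $R$ are related by $\prec_p$. Only the claim $p\to u$ needs checking. If $X_u$ were not maximal in the current allocation, then $X_u\prec_pX_t$ for some maximal $X_t$. But $t\in R$ by \eqref{Equation Outside}, a contradiction.

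For example, let all sets be independent, let each $v_i$ be monotone, and write $X\prec_iY$ when $v_i(X)<v_i(Y\setminus\{g\})$ for some $g\in Y$. This inequality forces $v_i(X)<v_i(Y)$, which makes the relation irreflexive and transitive. The required partitions exist by the theorem of Plaut and Roughgarden \cite{Plaut} that agents with a common monotone valuation have an EFX allocation. So the same argument gives the theorem of Akrami and Rathi \cite{AkramiRathi} on epistemic EFX.

We end with a computational question. B\'erczi, Liu, Reis, and Tarnawski \cite{Berczi} recently showed that if the ground set of a matroid splits into $q$ bases, then an EF1 partition into $q$ bases can be found in polynomial time for any common nonnegative rational additive valuation. The procedure above also needs acceptance tests, and we do not know how to avoid them or perform them efficiently.

\begin{problem}
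Given an independence oracle for a matroid $M$ with $\chi(M)\leqslant n$, and $n$ nonnegative rational additive valuations, can a feasible epistemic EF1 allocation be found in polynomial time?
\end{problem}

\end{document}
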